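\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\def\e{\mathrm{e}}
\def\op{\mathrm{op}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Perr{P_{\mathrm{err}}}

\title{Exact asymptotics of the spectral clustering error\\ in the allometric extension model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest spectral clustering algorithm splits a sample by the signs of the first principal component scores.
Kawamoto, Goto and Tsukuda bounded its misclassification probability for two normal populations in the allometric extension relationship, when the sample size $m$ is much larger than the dimension.
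We determine this probability up to a factor $1+o(1)$, with no condition on the dimension or on how much the two covariance matrices differ.
The formula involves an explicit signal-to-noise ratio $\rho$, holds for $1\ll\rho\ll m^{1/4}$, and comes with a two-sided non-asymptotic bound.
As consequences, the misclustering rate vanishes if and only if $\rho\to\infty$, and all individuals are clustered correctly with probability tending to one if and only if $\rho^2-2\log m+\log\log m\to\infty$.
In the critical window, the number of errors is asymptotically Poisson.
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Spectral clustering algorithm}

Principal component analysis gives an inexpensive way to divide unlabeled data into two groups.
Given a sample $X_1,\ldots,X_m$ from a centered distribution on $\mathbb{R}^n$, one computes the leading eigenvector $\gamma_1(S_m)$ of
\[ S_m=\frac1m\sum_{i=1}^m X_iX_i^\top \]
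and groups the individuals by the sign of $\langle\gamma_1(S_m),X_i\rangle$; see \citet[Section 4.7]{V18}.
Our subject is the probability $\Perr$ that a given individual is put in the wrong group.

\cite{KGT23} studied the equal mixture of $\mathcal{N}_n(\mu,\Sigma_1)$ and $\mathcal{N}_n(-\mu,\Sigma_2)$ under the allometric extension model, in which $\mu$ is a leading eigenvector of both covariance matrices.
Put $\eta=\|\mu\|_2^2/\max_k\lambda_1(\Sigma_k)$.
Their main theorem states that, for $\alpha\in(0,1)$,
\begin{equation}\label{kgt}
\Perr\le\Phi\bigl(-(1-\alpha)\sqrt\eta\bigr)+6\e^{-n}
\quad\mbox{if}\quad
m\ge \frac{Cn}{\alpha^2}\Bigl(1+\frac1\eta\Bigr)^2\Bigl(1+\frac n\eta\Bigr),
\end{equation}
where we have rewritten the condition up to an absolute constant.
They deduced that all individuals are clustered correctly with probability tending to one when $\log m\ll n\ll m$ and $n/\eta=O(1)$.

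More is known for related models and algorithms.
For spherical noise, \cite{CZ18} obtained a polynomial error bound, and \cite{LZZ21} obtained the rate $\exp\{-(1-o(1))\eta/2\}$.
\cite{ZZ24} extended this rate to sub-gaussian noise when $\eta\gg1+n/m$, and gave matching bounds on the exponent when the noise coordinates are iid.
For spherical normal noise in any dimension, \cite{N22} and \cite{AFW22} found the optimal exponent $\eta^2/\{2(\eta+n/m)\}$ and the first-order threshold for exact recovery.
Their algorithms delete the diagonal of the Gram matrix.
The latter paper also covers heteroscedastic noise, with an unspecified constant in the exponent.
With the diagonal kept, \cite{YA15} proved consistency of the scores as $n\to\infty$ when $\tr\Sigma_1-\tr\Sigma_2$ is negligible relative to $\|\mu\|_2^2$.
For anisotropic mixtures, \cite{CZ21} and \cite{HG25} obtained sharp exponents for procedures that estimate the covariance matrices, and \cite{ZWZZ26} recently gave polynomial bounds for transformed normal mixtures.
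These results identify at most the leading term of the logarithm of the error.
Random matrix theory gives finer information when $n/m$ converges and the error does not vanish \citep{CB16,LCC24}.

In this paper we find the vanishing error itself.
For arbitrary mixing proportions $\pi_1,\pi_2$, we define explicit numbers $\rho_1,\rho_2$ and bounded corrections $B_1,B_2$, and prove that
\begin{equation}\label{intro}
\Perr=(1+o(1))\sum_{k=1}^2\pi_k\,\Phi(-\rho_k)\,\e^{B_k}
\end{equation}
whenever $\rho=\min_k\rho_k\to\infty$ and $\rho^4/m\to0$.
The convergence is uniform in the dimension and over the whole allometric extension model.
To our knowledge, \eqref{intro} is new even for spherical noise.
When the traces of $\Sigma_1$ and $\Sigma_2$ are far apart, the exponent is also new: the algorithm then weights the two groups unequally, and $\rho$ depends on the weights.
We also prove that the error stays away from zero when $\rho$ is bounded.
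Together these results give necessary and sufficient conditions for consistency.
The case $\pi_1\ne\pi_2$ was proposed as a future direction by \cite{KGT23}.

\subsection{Notation}
The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\op$ and $\|\cdot\|_F$.
The largest eigenvalue of a symmetric matrix $A$ is $\lambda_1(A)$, and $\gamma_1(A)$ is a corresponding unit eigenvector.
We write $\one$ for the vector of ones and $\Phi$ for the standard normal distribution function.
The indices $j,k,l$ range over $\{1,2\}$.
The positive constants $c,C$, which may change from line to line, and those implied by $O(\cdot)$ and $\asymp$ depend only on $\pi_1$ unless stated otherwise.

\subsection{Organization of the paper}
Section~\ref{sec:2} describes the model and defines $\rho_k$ and $B_k$.
The results are stated in Section~\ref{sec:3} and proved in Section~\ref{sec:4}.
Section~\ref{sec:5} discusses what remains open.

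\section{Allometric extension model}\label{sec:2}

Let $n\ge2$, and let $\pi_1,\pi_2>0$ sum to one.
An individual belongs to group $k$ with probability $\pi_k$, and then follows $\mathcal{N}_n(\mu_k,\Sigma_k)$ with $\Sigma_k$ positive definite.
The mixture is centered: $\pi_1\mu_1+\pi_2\mu_2=0$, with $\mu_1\neq\mu_2$.
The allometric extension relationship of \cite{F97} and \cite{BFN99} is
\begin{equation}\label{aem}
\Sigma_k\gamma=\lambda_1(\Sigma_k)\gamma\quad(k=1,2),\qquad \gamma=\frac{\mu_1-\mu_2}{\|\mu_1-\mu_2\|_2}.
\end{equation}
We assume \eqref{aem} throughout.
The eigenvalue $\lambda_1(\Sigma_k)$ need not be simple, so spherical noise is included.
The setting of \cite{KGT23} has $\pi_1=1/2$.

Put
\[
h_k=\frac1{\|\mu_k\|_2^{2}},\quad
\eta_k=\frac{\|\mu_k\|_2^2}{\lambda_1(\Sigma_k)},\quad
\Gamma_k=h_k\{\Sigma_k-\lambda_1(\Sigma_k)\gamma\gamma^\top\},\quad
b_{kl}=\tr(\Gamma_k\Gamma_l),
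\]
and $\eta=\min_k\eta_k$.
Since $\|\Gamma_k\|_\op\le1/\eta$, the effective dimensions $n_1=\eta\max_k\tr\Gamma_k$ and $n_2=\eta^2\max_kb_{kk}$ satisfy $n_2\le n_1\le n-1$.
By monotonicity, there is a unique $\Lambda>\max_k\tr\Gamma_k/h_k$ such that
\begin{equation}\label{weights}
p_k=\frac1{\Lambda h_k-\tr\Gamma_k},\qquad w_k=m\pi_kp_k
\end{equation}
satisfy $w_1+w_2=1$.
Our signal-to-noise ratios are
\begin{equation}\label{rho}
\rho_k=\Bigl(\frac1{\eta_k}+\tau_k^2\Bigr)^{-1/2},\qquad
\tau_k^2=\sum_lw_lp_lb_{kl}=\sum_l\frac{w_l^2\,b_{kl}}{m\pi_l},\qquad \rho=\min_k\rho_k .
\end{equation}
Here $1/\eta_k$ is the noise along $\gamma$, and $\tau_k^2$ is the noise added by estimating $\gamma$ with weight $w_l$ on group $l$.

The corrections $B_k$ affect only the constant factor in \eqref{intro}.
With $\bar\Gamma=w_1\Gamma_1+w_2\Gamma_2$, set
\[
\kappa_k=p_k\sum_lw_lb_{kl},\qquad
\psi_k=\frac{h_kp_k}{\sum_lw_lh_lp_l}\sum_lw_l\Bigl(\frac1{\eta_l}+\kappa_l\Bigr),
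\]
\begin{equation}\label{rk}
r_k=\sum_lw_lp_l\bigl\{b_{kl}(\rho_l^{-2}+2\kappa_l-2\psi_l)+2\tr(\Gamma_k\Gamma_l\bar\Gamma)\bigr\},\qquad
B_k=\frac{\rho^4r_k}2 .
\end{equation}

\begin{proposition}\label{prop:par}
The following statements hold.
\begin{itemize}
\item[(i)] $0\le\kappa_k,\psi_k\le C\rho^{-2}$ and $|B_k|\le C$.
\item[(ii)] $\eta^2/\{\eta+n_2/(m\min_k\pi_k)\}\le\rho^2\le\eta$.
\item[(iii)] If $\pi_1=1/2$, then $w_1-w_2=x/(1+\sqrt{1+x^2})$, where $x=(\tr\Gamma_1-\tr\Gamma_2)/m$.
\end{itemize}
\end{proposition}

\begin{remark}
Let $\pi_1=1/2$, $\Sigma_1=\Sigma_2=I_n$ and $\nu=(n-1)/m$.
Then
\[ \rho_k^2=\frac{\eta^2}{\eta+\nu},\qquad B_k=\frac{\nu}{2(\eta+\nu)}. \]
Up to replacing $n$ by $n-1$, the first quantity is the ratio of \cite{N22}.
The combination $\rho_k^2-2B_k=(\eta^2-\nu)/(\eta+\nu)$ agrees with the limit in \cite{LCC24} for fixed $\nu$ and fixed $\eta>\sqrt\nu$.
\end{remark}

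\section{Spectral clustering algorithm for the allometric extension model}\label{sec:3}

Let $X_1,\ldots,X_m$ be an iid sample from the mixture, with label $\theta_i=1$ in group 1 and $\theta_i=-1$ in group 2.
As in \cite{KGT23}, we choose the sign of $\gamma_1(S_m)$ so that $\langle\gamma_1(S_m),\gamma\rangle>0$.
Define
\[
\chi_i=\theta_i\langle\gamma_1(S_m),X_i\rangle,\qquad N=\#\{i:\chi_i<0\},\qquad \Perr=P(\chi_1<0)=\frac{E[N]}m .
\]
The misclustering rate $\min\{N,m-N\}/m$ does not depend on the choice of sign.

Let $J_k$ be the set of indices in group $k$, and $m_k=\#J_k$.
For $x,x'\in\mathbb{R}^m$, write
\[
(x,x')_k=\frac1{m_k}\sum_{i\in J_k}x_ix_i',\qquad \bar x_k=(\one,x)_k,\qquad \sd_k(x)=\{(x,x)_k-\bar x_k^2\}^{1/2}.
\]
Our first proposition reduces the problem to the two ratios $R_k=\bar\chi_k/\sd_k(\chi)$.
Let $\Psi_d(x)$ be the probability that the first coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb{R}^d$ is less than $-x$.

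\begin{proposition}\label{prop:rot}
Let $g\sim\mathcal{N}_m(0,I_m)$ be independent of the sample and the labels.
Conditionally on $R_1,R_2$ and on labels with $m_1,m_2\ge3$, the variable $N$ has the same distribution as
\begin{equation}\label{rep}
\sum_k\#\{i\in J_k: g_i<\bar g_k-R_k\sd_k(g)\}.
\end{equation}
In particular, the conditional expectation of $N/m$ is $\hat P=\sum_k(m_k/m)\Psi_{m_k-1}(R_k)$.
\end{proposition}

\begin{remark}
Rotational invariance was used for sample eigenvectors by \cite{P07}, and for clustering under spherical noise by \cite{LZZ21} and \cite{LCC24}.
Proposition~\ref{prop:rot} applies their idea within each group.
\end{remark}

The next proposition treats the case where $\gamma_1(S_m)$ is close to $\gamma$.
It complements the main theorem when $\eta$ is bounded or extremely large.

\begin{proposition}\label{prop:or}
It always holds that $\Perr\ge\sum_k\pi_k\Phi(-\sqrt{\eta_k})$.
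If $m\ge2$, $t\ge1$, $\alpha\in(0,1)$ and $\alpha m\ge C(n_1+t)(\eta^{-1}+\eta^{-2})$, then
\[ \Perr\le\sum_k\pi_k\Phi\bigl(-(1-\alpha)\sqrt{\eta_k}\bigr)+\e^{-t}. \]
\end{proposition}

With $t=n$ this implies \eqref{kgt}, up to the value of the constant in the condition.
Our main result does not require $\gamma_1(S_m)$ to be close to $\gamma$.
Put
\[ P_*=\sum_k\pi_k\,\Phi(-\rho_k)\,\e^{B_k}, \]
and note that $P_*\asymp\Phi(-\rho)$ by Proposition~\ref{prop:par}.

\begin{theorem}\label{mthm}
There are constants $c,C>0$, depending only on $\pi_1$, such that the following hold for all $m\ge C$, all $n\ge2$, and all parameters satisfying \eqref{aem}.
\begin{itemize}
\item[(i)] If $\rho\le c\sqrt m$, then
\begin{equation}\label{main}
\left|\log\frac{\Perr}{P_*}\right|\le C\left(\frac1{1+\rho}+\frac{\rho^2}{\sqrt m}+\frac{\rho^4}m\right).
\end{equation}
\item[(ii)] For every value of $\rho$ and every $\alpha\in(0,1)$,
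\[ \Perr\le C\,\Phi\bigl(-(1-\alpha)\rho\bigr)+C\e^{-c\alpha^2m}. \]
\end{itemize}
\end{theorem}

Part (i) contains \eqref{intro}.
It also gives $\Perr\asymp\Phi(-\rho)$ for all $\rho\le m^{1/4}$, and $\log\Perr=-(1+o(1))\rho^2/2$ for $1\ll\rho\ll\sqrt m$.

\begin{remark}
The theorem measures the effect of keeping the diagonal of the Gram matrix.
Let $\pi_1=1/2$.
If $\Sigma_1=\Sigma_2$, then $\rho^2=\eta^2/(\eta+n_2/m)$.
In general, Proposition~\ref{prop:par} gives $\rho^2\ge\eta^2/(\eta+2n_2/m)$.
Thus a difference between the traces, however large, costs at most half of the sample.

This loss can occur, but the difference can also help.
Fix $m$, $\eta_1=\eta_2=\eta$, an integer $d\ge1$ and $\xi\in(0,1]$.
On the orthogonal complement of $\gamma$, take
\[ \eta\Gamma_1=\diag(\xi I_d,\,n^{-2/3}I_{n-1-d}),\qquad \eta\Gamma_2=\diag(I_d,\,n^{-1}I_{n-1-d}). \]
As $n\to\infty$, we have $w_1\to1$, $n_2\to d$ and $\rho^2\to\eta^2/(\eta+2\xi d/m)$.
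For $\xi=1$ this is the lower bound above.
For small $\xi$ it is close to $\eta$, however large $d$ was chosen.
\end{remark}

We now characterize consistency.

\begin{corollary}\label{col}
Fix $\pi_1$ and let $m\to\infty$, with $n$ and the other parameters depending on $m$ in any way.
\begin{itemize}
\item[(i)] The misclustering rate tends to zero in probability if and only if $\rho\to\infty$.
\item[(ii)] If $mP_*\to\lambda\in(0,\infty)$, then $N$ converges in distribution to the Poisson law with mean $\lambda$.
\item[(iii)] The probability that all individuals are clustered correctly satisfies
\[ P(N\in\{0,m\})=\exp(-mP_*)+o(1). \]
It tends to one if and only if $\rho^2-2\log m+\log\log m\to+\infty$, and to zero if and only if this quantity tends to $-\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
For $\pi_1=1/2$, the single condition $\eta^2/(\eta+2n_2/m)\ge2\log m$ therefore replaces the conditions $\log m\ll n\ll m$ and $n/\eta=O(1)$ of \citet[Corollary 6]{KGT23}.
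A criterion of the same kind as (iii) was proved for the planted bisection model by \cite{MNS16}.
\end{remark}

\section{Proofs}\label{sec:4}

Besides Gaussian concentration for Lipschitz functions, we use three standard inequalities.
Let $g$ be a standard normal vector, $G$ a standard normal matrix with $d$ rows, $A$ a fixed matrix, and $f$ a polynomial.
For $t>0$ and $q\ge2$,
\begin{align}
&P\bigl(|g^\top Ag-\tr A|>C(\sqrt t\|A\|_F+t\|A\|_\op)\bigr)\le2\e^{-t},\label{HW}\\
&P\bigl(\|GA\|_\op>\|A\|_F+(\sqrt d+\sqrt{2t})\|A\|_\op\bigr)\le\e^{-t},\label{CG}\\
&\|f(g)-E[f(g)]\|_{L^q}\le C\sqrt q\,\bigl\|\,\|\nabla f(g)\|_2\bigr\|_{L^q}.\label{Pis}
\end{align}
These are the Hanson--Wright inequality \citep[Section 6.2]{V18}, the Chevet--Gordon inequality \citep{G85} combined with concentration, and an inequality of \citet[Chapter 2]{P86}.

Rescaling the data, we assume that $\|\mu_1-\mu_2\|_2=1$.
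Then $h_k\asymp1$ and $p_k\asymp w_k/m$.
Write $\sigma_k=\eta_k^{-1/2}$, $\sigma=\eta^{-1/2}$, $s_k=1/\rho_k$ and $s=1/\rho$, so that $\sigma\le s$.

Let $Y$ be the $m\times n$ matrix whose $i$-th row is $\theta_iX_i^\top/\|\mu_k\|_2$ for $i\in J_k$.
Decompose it as
\[ Y=a\gamma^\top+W,\qquad a=\one+z,\qquad W\gamma=0 . \]
By \eqref{aem}, given the labels, the entries $z_i\sim\mathcal{N}(0,\sigma_k^2)$ and the rows $W_i\sim\mathcal{N}_n(0,\Gamma_k)$, $i\in J_k$, are all independent.
Let $H$ and $T$ be the diagonal matrices with entries $h_k$ and $\tr\Gamma_k$ on $J_k$, and put $F=WW^\top-T$.
Then $mS_m=Y^\top H^{-1}Y$ and $YY^\top=aa^\top+T+F$.

The law of $H^{-1/2}Y$ has the same null sets as that of a standard normal matrix.
Hence, almost surely, $\hat\lambda=\lambda_1(mS_m)$ is simple, its eigenvector is not orthogonal to $\gamma$, and $\sd_k(\chi)>0$ when $m_k\ge2$.
Let $v$ be this eigenvector, scaled so that $\langle v,\gamma\rangle=1$, and put $u=\hat\lambda^{-1}H^{-1}Yv$.
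On each $J_k$ the vector $u$ is a positive multiple of $\chi$, so $R_k=\bar u_k/\sd_k(u)$.
We have $Y^\top u=v$, $YY^\top u=\hat\lambda Hu$ and $YY^\top\preceq\hat\lambda H$.
With $D=\hat\lambda H-T$, these give
\begin{equation}\label{eig}
a^\top u=1,\qquad Du=a+Fu,\qquad D\succeq aa^\top+F .
\end{equation}
The diagonal entry of $D$ on $J_k$ is $d_k=(1+\delta h_kp_k)/p_k$, where $\delta=\hat\lambda-\Lambda$.
When $d_1,d_2>0$, we put $q_k=(1+\delta h_kp_k)^{-1}$, so that $1/d_k=p_kq_k$.
In that case
\begin{equation}\label{qfact}
\max_k|q_k-1|\le C\,|w_1q_1+w_2q_2-1| .
\end{equation}
Indeed, $q_1-1$ and $q_2-1$ have the same sign, the larger modulus belongs to the index maximizing $h_kp_k$, and this index has $w_k\ge c$.

\subsection{Proof of Proposition~\ref{prop:par}}
By \eqref{rho}, $mp_l^2b_{kl}\le C\tau_k^2\le Cs^2$.
Since $b_{kl}=b_{lk}$, it follows that
\begin{equation}\label{pb}
m\max\{p_k,p_l\}^2\,b_{kl}\le Cs^2 .
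\end{equation}
This gives $0\le\kappa_k\le Cs^2$.
Also $h_kp_k/\sum_lw_lh_lp_l\le Cw_k/(w_1^2+w_2^2)\le C$, so $0\le\psi_k\le Cs^2$.
Two of the indices $j,k,l$ coincide, and in each case $0\le\tr(\Gamma_k\Gamma_l\Gamma_j)\le\sigma^2b_{kl}$.
Therefore $|r_k|\le C\tau_k^2s^2\le Cs^4$, which proves (i).

Part (ii) follows from $b_{kl}\le\max_jb_{jj}$ and $w_1^2+w_2^2\le1$.
In (iii) we have $h_1=h_2$, so \eqref{weights} gives $1/w_2-1/w_1=2x$.
Thus $\omega=w_1-w_2\in(-1,1)$ solves $2\omega/(1-\omega^2)=x$, whose solution is as stated.
\qed

\subsection{Proof of Proposition~\ref{prop:rot}}
Fix the labels.
Let $Q$ be an orthogonal matrix that is block diagonal with respect to $(J_1,J_2)$ and fixes $\one$.
The rows of $Y$ in each group are iid normal, so $QY$ has the law of $Y$.
Replacing $Y$ by $QY$ leaves $S_m$ unchanged and turns $\chi$ into $Q\chi$.
Hence $Q\chi$ has the law of $\chi$.

Take $Q$ from the Haar measure on this group of matrices.
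It follows that, given $\bar\chi_k$ and $\sd_k(\chi)$ for $k=1,2$, the two vectors $((\chi_i-\bar\chi_k)/\sd_k(\chi))_{i\in J_k}$ are independent and uniform on the spheres of radius $\sqrt{m_k}$ orthogonal to $\one$.
The standardized blocks of $g$ have the same law, which proves \eqref{rep}.
The projection of a coordinate vector of $\mathbb{R}^{m_k}$ onto $\one^\perp$ has length $(1-1/m_k)^{1/2}$, and this gives the formula for $\hat P$.
\qed

\subsection{Proof of Proposition~\ref{prop:or}}
Fix the labels, and suppose that $1\in J_k$.
Replacing $X_1$ by $-X_1$ leaves $S_m$ unchanged and reverses the sign of $\chi_1$.
So, given the other observations, exactly one of the values $x$ and $-x$ of $X_1$ causes an error, for almost every $x$.
If $f_k$ is the density of group $k$, the error probability is therefore at least
$\frac12\int\min\{f_k(x),f_k(-x)\}\,dx=\Phi(-\sqrt{\eta_k})$.

For the upper bound, put $\tilde a=H^{-1/2}a$, $\tilde W=H^{-1/2}W$ and
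\[
M_1=\sum_km_k\|\mu_k\|_2^2\asymp m,\qquad M_2=\sum_km_k\lambda_1(\Sigma_k)\le m\sigma^2,\qquad \Delta=\sigma\sqrt{n_1+t}.
\]
By Gaussian concentration, \eqref{CG} for each group, and the independence of $\tilde a$ and $\tilde W$, with probability at least $1-\e^{-t}/2$,
\[
\bigl|\|\tilde a\|_2-\sqrt{M_1+M_2}\bigr|\le C\Delta,\quad
\|\tilde W\|_\op\le\sqrt{M_2}+C\Delta,\quad
\|\tilde W^\top\tilde a\|_2\le C\Delta\|\tilde a\|_2 .
\]
The hypothesis makes $\Delta^2(1+\sigma^2)/(\alpha m)$ as small as we wish.
Since $\hat\lambda\ge\|\tilde a\|_2^2$, we get $\hat\lambda-\|\tilde W\|_\op^2\ge M_1/2$.
Projecting the eigenvalue equation onto $\gamma^\perp$ gives $(\hat\lambda I_n-\tilde W^\top\tilde W)(v-\gamma)=\tilde W^\top\tilde a$.
Hence
\[ \|v-\gamma\|_2^2\le C\Delta^2(1+\sigma^2)/m\le\alpha . \]

We now leave one observation out, as in \cite{ZZ24}.
Define $v'$ and $\hat\lambda'$ in the same way from $\sum_{i\ge2}X_iX_i^\top$.
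The last bound holds for $v'$ with the same probability.
When it holds for both, $\langle v,v'\rangle\ge1-\alpha>0$, and so
\[ \langle v,X_1\rangle\langle v',X_1\rangle=(\hat\lambda-\hat\lambda')\langle v,v'\rangle\ge0 . \]
Then $\chi_1<0$ implies $\theta_1\langle v',X_1\rangle\le0$.
Given $v'$ with $\|v'-\gamma\|_2^2\le\alpha$, this last variable is normal with mean $\|\mu_k\|_2$ and variance at most $(1+\alpha)\lambda_1(\Sigma_k)$.
Since $(1+\alpha)^{-1/2}\ge1-\alpha$, the result follows.
\qed

\subsection{Proof of Theorem~\ref{mthm}}
The proof rests on two lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:small}
There are $s_0,\eps_0,C_0>0$, depending only on $\pi_1$, with the following property.
Let $\mathcal{H}_\eps$ be the event that, for $k=1,2$,
\[
|m_k/m-\pi_k|\le\eps,\qquad R_k>0,\qquad |R_k^{-2}-s_k^2-r_k|\le C_0s^2(s^3+\eps).
\]
If $s\le s_0$ and $m^{-1/2}\le\eps\le\eps_0$, then $P(\mathcal{H}_\eps)\ge1-C\e^{-m\eps^2}$.
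\end{lemma}

\begin{lemma}\label{lem:large}
Let $s\ge s_*>0$.
With probability at least $1-C\e^{-cm}$, we have $m_k\ge\pi_km/2$ for $k=1,2$ and $\min_k|R_k|\le C$.
Here $c$ and $C$ depend only on $s_*$ and $\pi_1$.
\end{lemma}

We first compare $\Psi_d$ with the normal tail.
For large $d$,
\begin{align}
\Psi_d(x)&\le(1+C/d)\,\Phi\bigl(-x\sqrt{1-3/d}\bigr) &&(x\ge0),\label{psi1}\\
\bigl|\log\{\Psi_d(x)/\Phi(-x)\}\bigr|&\le C(1+x^4)/d &&(0\le x\le\sqrt d/2).\label{psi2}
\end{align}
Indeed, the coordinate defining $\Psi_d$ has density $c_d(1-y^2/d)_+^{(d-3)/2}$, with $c_d=(2\pi)^{-1/2}(1+O(1/d))$.
The inequality $1-t\le\e^{-t}$ gives \eqref{psi1}, and hence the upper half of \eqref{psi2}.
On $[x,3\sqrt d/4]$, the density is at least $\exp\{-C(1+y^4)/d\}$ times the normal density.
This interval has normal measure at least $(1-C\e^{-cd})\Phi(-x)$, and the normal law conditioned on it has fourth moment $O(1+x^4)$.
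Jensen's inequality gives the lower half.

We may decrease $s_0$ and $\eps_0$ as needed.
If $s>s_0$, then $P_*\asymp1$, and $\Perr\asymp1$ by Proposition~\ref{prop:rot}, Lemma~\ref{lem:large} and \eqref{psi2}.
Both parts of the theorem follow in this case.
From now on, $s\le s_0$.

Call $k$ \emph{dominant} if $\rho_k^2\le\rho^2+\rho$.
For such $k$ we have $(\rho_k^4-\rho^4)r_k=O(s)$, because $r_k=O(s^4)$.
Taking reciprocals in the definition of $\mathcal{H}_\eps$, we find that on this event
\begin{equation}\label{dom}
\begin{aligned}
R_k^2&=\rho_k^2-2B_k+O(s+\rho^2\eps)&&\mbox{if $k$ is dominant},\\
R_k^2&\ge\rho^2+\rho-C(1+\rho^2\eps)&&\mbox{otherwise}.
\end{aligned}
\end{equation}

Let $\rho\le c\sqrt m$ with $c$ small.
We use \eqref{psi2} and Mills' expansion
\[ \log\Phi(-x)=-x^2/2-\log(\sqrt{2\pi}\,x)+O(x^{-2})\qquad(x\ge1). \]
For dominant $k$, the $k$-th terms of $\hat P$ and $P_*$ have ratio $\exp\{O(s+\rho^2\eps+\rho^4/m)\}$ on $\mathcal{H}_\eps$.
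For any other $k$, the term of $P_*$ is at most $C\e^{-\rho/2}P_*$, and the term of $\hat P$ is at most $C\e^{-\rho/2}P_*\exp\{C(\rho^2\eps+\rho^4/m)\}$.
Since $\e^{-\rho/2}\le s$, we conclude that
\begin{equation}\label{cond}
|\log(\hat P/P_*)|\le C(s+\rho^2\eps+\rho^4/m)\qquad\mbox{on }\mathcal{H}_\eps .
\end{equation}

It remains to take expectations.
The events $\mathcal{H}_\eps$ increase with $\eps$.
On $\mathcal{H}=\mathcal{H}_{\eps_0}$, let $\hat\eps$ be the least $\eps\ge m^{-1/2}$ for which $\mathcal{H}_\eps$ occurs.
Lemma~\ref{lem:small} gives $P(\mathcal{H}\cap\{\hat\eps>\eps\})\le C\e^{-m\eps^2}$ for all $\eps\ge0$.
Hence $E[\hat\eps\mid\mathcal{H}]\le C/\sqrt m$ and, for $t>0$,
\[
E[\e^{t\hat\eps};\mathcal{H}]\le1+Ct\int_0^\infty\e^{t\eps-m\eps^2}d\eps\le\exp\Bigl(\frac{Ct}{\sqrt m}+\frac{t^2}{4m}\Bigr).
\]
Moreover, $P(\mathcal{H}^c)\le C\e^{-m\eps_0^2}\le P_*/\sqrt m$, because $\rho\le c\sqrt m$ and $m$ is large.
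By Proposition~\ref{prop:rot},
\[ E[\hat P;\mathcal{H}]\le\Perr\le E[\hat P;\mathcal{H}]+P(\mathcal{H}^c). \]
Insert \eqref{cond} with $\eps=\hat\eps$.
The upper bound in \eqref{main} follows by taking $t=C\rho^2$.
The lower bound follows from Jensen's inequality, applied conditionally on $\mathcal{H}$.

For (ii), take $\eps=c\alpha$ with $c$ small.
The claim is trivial if $\eps<m^{-1/2}$.
Otherwise, on $\mathcal{H}_\eps$ we have $R_k^{-2}\le s^2(1+Cs^2+C\eps)$, so
\[ R_k^2\{1-3/(m_k-1)\}\ge\rho^2(1-C\eps)-C\ge(1-\alpha)^2\rho^2-C . \]
By \eqref{psi1}, $\hat P\le C\Phi(-(1-\alpha)\rho)$ on $\mathcal{H}_\eps$, and Lemma~\ref{lem:small} bounds the probability of the complement.
\qed

\subsection{Proof of Lemma~\ref{lem:small}}
We solve \eqref{eig} by a Neumann series and evaluate the terms up to fourth order.
Let $F_{kl}$ be the $m\times m$ matrix that agrees with $F$ on $J_k\times J_l$ and vanishes elsewhere.
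Put $\beta_{kl}=\sqrt{mb_{kl}}+m\sigma^2$.
The following lemma is proved in Section~\ref{sec:word}.

\begin{lemma}\label{lem:word}
Fix labels with $m_k\ge\pi_km/2$, and let $m^{-1/2}\le\eps\le1$.
\begin{itemize}
\item[(a)] With probability at least $1-2\e^{-m}$, $\|F_{kl}\|_\op\le C\beta_{kl}$.
\item[(b)] Let $1\le L\le4$, $M=F_{k_0k_1}\cdots F_{k_{L-1}k_L}$ and $\beta=\beta_{k_0k_1}\cdots\beta_{k_{L-1}k_L}$.
For fixed $x,x'\in\mathbb{R}^m$, with probability at least $1-\e^{-m\eps^2}$,
\[
x^\top Mx'=1\{k_0=k_L\}\,m_{k_0}(x,x')_{k_0}\,\varphi_L+O(\eps\beta\|x\|_2\|x'\|_2).
\]
Here $\varphi_1=0$, $\varphi_2=m_{k_1}b_{k_0k_1}$, $\varphi_3=m_{k_1}m_{k_2}\tr(\Gamma_{k_0}\Gamma_{k_1}\Gamma_{k_2})$, and
\begin{align*}
\varphi_4={}&1\{k_0=k_2\}m_{k_1}m_{k_3}b_{k_0k_1}b_{k_0k_3}+1\{k_1=k_3\}m_{k_1}m_{k_2}b_{k_0k_1}b_{k_1k_2}\\
&+m_{k_1}m_{k_2}m_{k_3}\tr(\Gamma_{k_0}\Gamma_{k_1}\Gamma_{k_2}\Gamma_{k_3}).
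\end{align*}
\item[(c)] If $L\in\{3,4\}$ and $k_0=k_L$, then
\[ m^{L-1}|\tr(\Gamma_{k_0}\cdots\Gamma_{k_{L-1}})|\le\beta_{k_0k_1}\beta_{k_1k_2}(m\sigma^2)^{L-2}\le\beta . \]
\end{itemize}
\end{lemma}

For $m^{-1/2}\le\eps\le\min_k\pi_k/2$, let $\mathcal{G}_\eps$ be the event that
\begin{equation}\label{zz}
|m_k/m-\pi_k|\le\eps,\qquad|\bar z_k|\le C\sigma_k\eps,\qquad|(z,z)_k-\sigma_k^2|\le C\sigma_k^2\eps\qquad(k=1,2),
\end{equation}
and that (a) and (b) hold for all indices and all $x,x'\in\{\one,z,a\}$.
Given the labels, $z$ is independent of $F$.
Hence Hoeffding's inequality, the normal tail bound, \eqref{HW} and Lemma~\ref{lem:word} give $P(\mathcal{G}_\eps)\ge1-C\e^{-m\eps^2}$, for every value of $s$.
We show that $\mathcal{G}_\eps\subset\mathcal{H}_\eps$ when $s$ and $\eps$ are small.
By \eqref{pb},
\begin{equation}\label{edge}
\beta_{kl}\max\{p_k,p_l\}\le Cs .
\end{equation}

\emph{Step 1: the series converges.}
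Let $p\in\mathbb{R}^m$ have entries $p_k$ on $J_k$.
Testing the last relation of \eqref{eig} on $p$ gives
\[ \one^\top p+\delta\sum_km_kh_kp_k^2\ge(a^\top p)^2+p^\top Fp . \]
Here $\one^\top p$ and $a^\top p$ are $1+O(\eps)$, $p^\top Fp=O(s)$ by \eqref{edge}, and $\sum_km_kh_kp_k^2\ge c/m$.
Thus $\delta\ge-C(s+\eps)m$, so $d_k>0$ and $0<q_k\le2$.
By \eqref{edge}, the matrix
\[ K=FD^{-1}=\sum_{k,l}p_lq_lF_{kl} \]
satisfies $\|K\|_\op\le Cs\le1/2$.
The vector $y=Du$ solves $y=a+Ky$, so $y=\sum_{i\ge0}K^ia$.
Also $R_k=\bar y_k/\sd_k(y)$.

In $(K^ix,K^{i'}x')_k$, every block $F_{jl}$ is multiplied by $p_jq_j$ or by $p_lq_l$.
So, for $x,x'\in\{\one,z,a\}$ and $1\le i+i'\le4$, Lemma~\ref{lem:word}(b) evaluates this product with error
\[ O\bigl(\eps s^{i+i'}\|x\|_2\|x'\|_2/m\bigr). \]
We use this repeatedly, with $\|a\|_2\le C\sqrt m$ and $\|z\|_2\le Cs\sqrt m$.

\emph{Step 2: the eigenvalue.}
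The relation $a^\top u=1$ reads
\begin{equation}\label{sec}
\sum_km_kp_kq_k\,(a,y)_k=1 .
\end{equation}
Since $(a,Ka)_k=O(s\eps)$, we have $(a,y)_k=1+O(s^2+\eps)$.
Then \eqref{sec} and \eqref{qfact} give $q_k=1+O(s^2+\eps)$.
With this information, the formula for $\varphi_2$ yields
\begin{equation}\label{K2}
(x,K^2a)_k=(x,a)_k\,\kappa_k+O\bigl(s^2(s^2+\eps)\|x\|_2/\sqrt m\bigr)\qquad(x\in\{\one,z,a\}).
\end{equation}
Consequently,
\begin{equation}\label{mean}
\bar y_k=1+\kappa_k+O(s^3+s\eps),\qquad (a,y)_k=1+\sigma_k^2+\kappa_k+O(s^3+\eps).
\end{equation}
We also have $q_k=1-\delta h_kp_k+O(s^4+\eps^2)$.
Substituting in \eqref{sec} gives
$\delta\sum_kw_kh_kp_k=\sum_kw_k(\sigma_k^2+\kappa_k)+O(s^3+\eps)$, and therefore
\begin{equation}\label{qk}
q_k=1-\psi_k+O(s^3+\eps).
\end{equation}

\emph{Step 3: the variance.}
Write $\approx$ for equality up to $O(s^5+s^2\eps)$.
Since $y-\one=z+\sum_{i\ge1}K^ia$,
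\begin{align*}
(y-\one,y-\one)_k\approx{}&(z,z)_k+2\sum_{i=1}^3(z,K^ia)_k+(Ka,Ka)_k\\
&+2(Ka,K^2a)_k+2(Ka,K^3a)_k+(K^2a,K^2a)_k .
\end{align*}
By \eqref{zz}, $(z,z)_k\approx\sigma_k^2$ and $(z,a)_k=\sigma_k^2+O(s\eps)$.
Next, $(z,Ka)_k\approx0$ because $\varphi_1=0$, and $(z,K^2a)_k\approx\sigma_k^2\kappa_k$ by \eqref{K2}.
By (b) and (c), $(z,K^3a)_k=(z,a)_kO(s^3)+O(\eps s^4)\approx0$.

In the four remaining products, only index sequences $(k_0,\ldots,k_L)$ with $k_0=k_L$ give main terms.
These sequences are, in order,
\[ (l,k,l),\qquad(l,k,j,l),\qquad(l,k,j,j',l),\qquad(l,j,k,j',l). \]
Apart from the factor $1/m_k$ and the factors $q_1,q_2$, their coefficients are $p_l^2$, $p_l^2p_j$, $p_l^2p_jp_{j'}$ and $p_l^2p_jp_{j'}$.
By (c) and \eqref{edge}, the last term of $\varphi_4$ contributes $O(s^2\sigma^4)\approx0$.
We use $m_lp_l=w_l(1+O(\eps))$, $(a,a)_l=1+\sigma_l^2+O(\eps)$ and \eqref{qk} to obtain
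\begin{align*}
(Ka,Ka)_k&\approx\sum_lw_lp_lb_{kl}(1+\sigma_l^2-2\psi_l),\\
(Ka,K^2a)_k&\approx\sum_lw_lp_l\tr(\Gamma_k\Gamma_l\bar\Gamma),\\
(Ka,K^3a)_k&\approx\sum_lw_lp_lb_{kl}\kappa_l+\tau_k^2\kappa_k,\\
(K^2a,K^2a)_k&\approx\kappa_k^2+\sum_lw_lp_lb_{kl}\tau_l^2 .
\end{align*}
Since $s_l^2=\sigma_l^2+\tau_l^2$, adding all the terms gives
\[ (y-\one,y-\one)_k\approx s_k^2(1+2\kappa_k)+r_k+\kappa_k^2 . \]
By \eqref{mean}, $(\bar y_k-1)^2\approx\kappa_k^2$, so $\sd_k(y)^2\approx s_k^2(1+2\kappa_k)+r_k$.
Finally, $\bar y_k>0$ and $\bar y_k^2=1+2\kappa_k+O(s^3+s\eps)$.
Dividing, we get $R_k>0$ and $R_k^{-2}\approx s_k^2+r_k$.
\qed

\subsection{Proof of Lemma~\ref{lem:large}}
Let $\zeta>0$ be small, depending on $s_*$ and $\pi_1$.
We may assume that $m$ is large.
The constants $C$ in the two cases below depend on neither $\zeta$ nor $s_*$.

\emph{Case 1: $\sigma\le\zeta$.}
Suppose that $\mathcal{G}_\zeta$ occurs and that $\sd_k(u)\le\zeta|\bar u_k|$ for both $k$.
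We show that $s\le C\zeta$.
For small $\zeta$ this contradicts $s\ge s_*$, so $\min_k|R_k|\le1/\zeta$ on $\mathcal{G}_\zeta$.

Let $\bar u\in\mathbb{R}^m$ have entries $\bar u_k$ on $J_k$, and put
\[ A=\sum_lm_l|\bar u_l|,\qquad V_k=\Bigl(\sum_lm_l\bar u_l^2b_{kl}\Bigr)^{1/2},\qquad U_k=V_k+\sigma^2A . \]
Then $\sum_l\beta_{kl}|\bar u_l|\le CU_k$.
By Lemma~\ref{lem:word}(a), the root mean square of $F(u-\bar u)$ on $J_k$ is at most $C\zeta U_k$.
By (b) with $x=x'=\one$, we have $(\one,F\bar u)_k=O(\zeta U_k)$ and $(F\bar u,F\bar u)_k=V_k^2+O(\zeta U_k^2)$.
Hence
\[ (\one,Fu)_k=O(\zeta U_k),\qquad \sd_k(Fu)\ge V_k-C\sqrt\zeta\,U_k . \]
Taking the mean and the standard deviation of $Du=a+Fu$ on $J_k$ gives
\begin{equation}\label{dk}
d_k\bar u_k=1+O(\zeta(1+U_k)),\qquad
\sd_k(Fu)\le\zeta|d_k\bar u_k|+C\zeta\le C\zeta(1+U_k).
\end{equation}
Thus $V_k\le C\zeta+C\sqrt\zeta\,U_k$, which implies $U_k\le C\zeta(1+A)$.

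Testing the last relation of \eqref{eig} on the indicator vector of $J_k$ gives $d_k\ge m_k/2-C\beta_{kk}$.
Therefore
\begin{equation}\label{dk2}
d_k|\bar u_k|\ge m_k|\bar u_k|/2-CU_k .
\end{equation}
Summing over $k$ and using \eqref{dk}, we get $A/2\le2+C\zeta(1+A)$.
So $A\le5$, $U_k\le C\zeta$ and $d_k\bar u_k=1+O(\zeta)$.
Now \eqref{dk2} rules out $\bar u_k<0$.
Hence $\bar u_k>0$, $d_k>0$ and $\bar u_k=p_kq_k(1+O(\zeta))$.

Since $|z^\top u|\le C\sigma A$, the relation $a^\top u=1$ gives $\sum_kw_kq_k=1+O(\zeta)$.
By \eqref{qfact}, $\bar u_k\ge p_k/2$ for both $k$.
It follows that $\tau_k\le CV_k\le C\zeta$, and so $s\le C\zeta$.

\emph{Case 2: $\sigma_k>\zeta$ for some $k$.}
Condition on the labels and on $a$, and assume \eqref{zz}.
Let $Q$ be an orthogonal matrix that acts only on the coordinates in $J_k$ and fixes $a$.
Then $QY$ has the law of $Y$, so $Qu$ has the law of $u$.
Thus, within $\mathbb{R}^{J_k}$, the component of $u$ orthogonal to $a$ has a uniformly distributed direction.
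With probability at least $1-2\e^{-m\eps^2}$, the inner product of this direction with $\one/\sqrt{m_k}$ is $O(\eps)$.
In that case
\[
\frac{|R_k|}{\sqrt{1+R_k^2}}=\frac{|\bar u_k|}{(u,u)_k^{1/2}}
\le\frac{|\bar a_k|}{(a,a)_k^{1/2}}+C\eps\le\frac1{\sqrt{1+\zeta^2}}+C\eps ,
\]
where the last step uses \eqref{zz}.
Choosing $\eps$ small in terms of $\zeta$ bounds $|R_k|$.
\qed

\subsection{Proof of Lemma~\ref{lem:word}}\label{sec:word}
Write the rows of $W$ in group $k$ as $G_k\Gamma_k^{1/2}$, where $G_1,G_2$ are independent standard normal matrices.
Put $A_{kl}=\Gamma_k^{1/2}\Gamma_l^{1/2}$, so that $\|A_{kl}\|_F^2=b_{kl}$ and $\|A_{kl}\|_\op\le\sigma^2$.
Part (c) follows from
$\tr(\Gamma_{k_0}\cdots\Gamma_{k_{L-1}})=\tr(A_{k_0k_1}\cdots A_{k_{L-1}k_0})$,
by taking the Frobenius norm of the first two factors and the operator norm of the others.

The nonzero block of $F_{kl}$ is $G_kA_{kl}G_l^\top$ minus its mean.
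For unit vectors $x,x'$, the variable $x^\top F_{kl}x'$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $\sqrt{b_{kl}}$ and operator norm at most $\sigma^2$.
By \eqref{HW} and a union bound over two $1/4$-nets, each of size at most $9^m$,
\[ P\bigl(\|F_{kl}\|_\op>C\{\sqrt{(m+t)b_{kl}}+(m+t)\sigma^2\}\bigr)\le2\e^{-t}. \]
This proves (a).
Integrating this tail and the tail in \eqref{CG} gives, for $q\le8m$,
\begin{equation}\label{mom}
\bigl\|\,\|F_{kl}\|_\op\bigr\|_{L^q}\le C\beta_{kl},\qquad
\bigl\|\,\|G_kA_{kl}\|_\op\bigr\|_{L^q}\le C\beta_{kl}/\sqrt m .
\end{equation}

For (b), let $x,x'$ be unit vectors and $f=x^\top Mx'$.
The derivative of $F_{kl}$ with respect to $(G_1,G_2)$, in a direction of unit Frobenius norm, has operator norm at most $\|G_kA_{kl}\|_\op+\|G_lA_{lk}\|_\op$.
The product rule, H\"older's inequality, \eqref{mom} and \eqref{Pis} give
\[ \|f-E[f]\|_{L^q}\le C\beta\sqrt{q/m}\qquad(2\le q\le2m). \]
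By Markov's inequality with $q=2m\eps^2$, we have $|f-E[f]|\le C\eps\beta$ with the required probability.

The law of $W$ is invariant under sign changes of rows and under permutations of rows within groups.
Hence $E[M]=0$ if $k_0\ne k_L$, and otherwise $E[M]$ is a multiple of the coordinate projection onto $J_{k_0}$.
It remains to show, for $k_0=k_L$, that
\begin{equation}\label{trace}
E[\tr M]/m_{k_0}=\varphi_L+O(\beta/\sqrt m).
\end{equation}
For $L=1$ this is clear.
For $L\ge2$, delete the diagonals of the factors one at a time.
Each deletion at most doubles the operator norm of the factor, and $E\|\diag F_{kk}\|_F^2=2m_kb_{kk}\le2\beta_{kk}^2$.
By \eqref{mom} and the inequality $|\tr(AA')|\le\sqrt m\|A\|_F\|A'\|_\op$, the deletions change $E[\tr M]$ by $O(\sqrt m\beta)$.

What is left is the sum of
$E[\langle W_{i_0},W_{i_1}\rangle\cdots\langle W_{i_{L-1}},W_{i_0}\rangle]$
over $i_t\in J_{k_t}$ with cyclically consecutive indices distinct.
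Fix $i_0$.
There are $m_{k_1}\cdots m_{k_{L-1}}+O(m^{L-2})$ terms with all indices distinct, and each equals $\tr(\Gamma_{k_0}\cdots\Gamma_{k_{L-1}})$.
For $L=2,3$ there are no other terms.
For $L=4$ there are three further types.
\begin{itemize}
\item If $i_0=i_2$ and $i_1\ne i_3$, the term equals $b_{k_0k_1}b_{k_0k_3}+2\tr(\Gamma_{k_0}\Gamma_{k_1}\Gamma_{k_0}\Gamma_{k_3})$.
When $k_0=k_2$, there are $m_{k_1}m_{k_3}+O(m)$ such terms.
\item If $i_1=i_3$ and $i_0\ne i_2$, the term equals $b_{k_0k_1}b_{k_1k_2}+2\tr(\Gamma_{k_0}\Gamma_{k_1}\Gamma_{k_2}\Gamma_{k_1})$.
When $k_1=k_3$, there are $m_{k_1}m_{k_2}+O(m)$ such terms.
\item If $i_0=i_2$ and $i_1=i_3$, the term lies in $[0,9b_{k_0k_1}^2]$.
There are at most $m$ such terms.
\end{itemize}
By (c) and $mb_{kl}\le\beta_{kl}^2$, the sum for fixed $i_0$ is $\varphi_L+O(\beta/m)$.
This proves \eqref{trace}.
\qed

\subsection{Proof of Corollary~\ref{col}}
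By passing to subsequences, it is enough to treat three regimes.
We represent $N$ by \eqref{rep}, with thresholds $-x_k$, where $x_k=R_k\sd_k(g)-\bar g_k$.
With probability tending to one, $|\bar g_k|$ and $|\sd_k(g)-1|$ are at most $m^{-1/4}$.

First, let $\rho$ be bounded, so that $mP_*\to\infty$.
By Lemma~\ref{lem:large}, $\min_k|x_k|$ is at most a constant with probability tending to one.
By the law of large numbers for the $g_i$, both $N/m$ and $1-N/m$ then exceed a positive constant with probability tending to one.
So the misclustering rate does not vanish, and $P(N\in\{0,m\})\to0$.

Second, let $\rho^2\ge16\log m$.
Then $mP_*\to0$, and Theorem~\ref{mthm}(ii) with $\alpha=1/2$ gives $E[N]\to0$.

Third, let $\rho\to\infty$ with $\rho^2\le16\log m$, and use \eqref{dom} with $\eps=m^{-1/4}$.
With probability tending to one, $x_1,x_2>0$,
\[ x_k^2=\rho_k^2-2B_k+O(s+\rho^2m^{-1/4}) \]
for dominant $k$, and $x_k^2\ge\rho^2+\rho/2$ for any other $k$.
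Replace $x_k$ by these deterministic lower and upper bounds, with upper bound $+\infty$ for a non-dominant $k$.
This gives counts with $N^-\le N\le N^+$, with probability tending to one.
The pairs $(\theta_i,g_i)$ are iid, so $N^\pm$ are binomial with $m$ trials.
By Mills' expansion, both success probabilities are $(1+o(1))P_*$, and $P_*\to0$.
Hence $N/m\to0$ in probability, $P(N=0)=\exp(-mP_*)+o(1)$, and (ii) holds.

The three regimes prove (i), (ii) and the formula in (iii).
Finally, $mP_*\asymp m\e^{-\rho^2/2}/(1+\rho)$.
The right-hand side decreases in $\rho$, and it tends to $\e^{-x/2}/\sqrt2$ when $\rho^2=2\log m-\log\log m+x$ with $x$ fixed.
This gives the last assertion.
\qed

\section{Concluding remarks}\label{sec:5}
We have determined the misclassification probability of the spectral clustering algorithm in the allometric extension model, uniformly in the dimension, together with exact conditions for its consistency.
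The relative error in Theorem~\ref{mthm} vanishes for $1\ll\rho\ll m^{1/4}$, a range that contains the critical window for exact recovery.
For bounded $\rho$ the theorem gives only the order of the error, and for $m^{1/4}\ll\rho\ll\sqrt m$ only the exponent.
The results describe this particular algorithm; procedures that exploit the difference between $\Sigma_1$ and $\Sigma_2$ can have a smaller error.
The proofs use normality and, as in \cite{KGT23}, a known population mean.
Non-normal populations and centering by the sample mean are left open.

\end{document}
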